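\documentclass[11pt]{article}
\usepackage[margin=3cm]{geometry}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{enumitem}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheoremstyle{restated}{\topsep}{\topsep}{\itshape}{}{\bfseries}{.}{ }{\thmname{#1}\thmnote{ \bfseries #3}}
\theoremstyle{restated}
\newtheorem{thmn}{Theorem}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\KL}{\operatorname{KL}}
\newcommand{\kl}{\operatorname{kl}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\vol}{\operatorname{vol}}
\newcommand{\tv}[1]{\|#1\|_{TV}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ta}{\tilde\alpha}

\title{Exactly Incentive Compatible Active Learning\\ at the Optimal Rate}
\author{Claude}
\date{Autonomous unpublished manuscript}

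\begin{document}
\maketitle

\begin{abstract}
We consider an analyst who learns an agent's belief over $n$ states from adaptively chosen pairwise comparisons, and who pays the agent the option chosen last. Echenique and Prasad showed that $O(n^{3/2}\log n\,\max(\log\frac n\eps,\log\frac1\tau))$ questions suffice, with high probability, to learn the belief to total variation distance $\eps$ and to hold the gain from manipulation below $\tau$.

We give a deterministic algorithm that needs $\lceil (n-1)\log_2(11/\eps)\rceil$ questions and cannot be manipulated at all: whichever round is paid, every lie told up to that round strictly lowers the agent's payoff. The number of questions is within an additive $O(n)$ of what is necessary even for an honest agent. The rewards lie in $[0,1]$, and an agent who optimizes only to within $\tau$ is learned after $T$ rounds with error $O(2^{-T/(n-1)}+\sqrt{\tau\log n})$. Both terms are optimal up to absolute constants. We also give a reduction from exactly incentive compatible learning to ordinary learning that applies to general preferences with transfers.
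\end{abstract}

\section{Introduction}

We study how many questions it takes to learn the beliefs of a subject who answers strategically. An experimenter, Alice, would like to know the probabilities that her subject, Bob, assigns to $n$ states of the world. She shows him two bets at a time, records which one he takes, and selects the next pair in the light of his answers. When she stops, Bob receives the bet that he chose last. Bob knows her procedure, so he may take a bet he dislikes now if that leads to better bets later.

Echenique and Prasad \cite{EP20} formalized this problem. Their main theorem provides a randomized algorithm that, after
\begin{equation}\label{eq:EP}
O\left(n^{3/2}\log n\,\max\left(\log\frac n\eps,\log\frac1\tau\right)\right)
\end{equation}
rounds and with high probability, has learned a truthful Bob's belief to total variation distance $\eps$ and leaves him at most $\tau$ to gain from manipulation. The bound diverges as $\tau\to0$. They attain $\tau=0$, at every round, by a different algorithm, which goes through an $\eps$-cover of the possible beliefs one point at a time and so asks exponentially many questions. They ask when the logarithm of the size of the cover can be achieved instead. We show that for beliefs it can, with no concession on incentives.

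Some care is needed about what counts as a solution. Alice could remove all gains from manipulation by ending with a fixed question, but Bob would then have no reason to answer the earlier ones honestly. We therefore require lies to be strictly costly, and we bound the cost in terms of the error they cause. We also require this at every round, so that Alice need not fix the length of the session, or the accuracy, when she starts.

For honest agents, learning a linear utility from comparisons amounts to learning a halfspace from membership queries, for which fast algorithms are known \cite{CHK17,HKLM20,GJV24}. Strategic answers to comparisons are considered in \cite{LMSVK25}, where truthfulness is again approximate. In experimental economics, adaptive designs such as DOSE \cite{CSWC24} are in active use, and the Prince method \cite{JBB21} protects them from manipulation by selecting the paid decision in advance and hiding it from the subject. Our algorithms hide nothing and use no randomness. The extra communication that incentives require has been studied in mechanism design \cite{FS09,DR21}. We know of no earlier improvement on \eqref{eq:EP} in the model of \cite{EP20}.

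Our construction draws on several known ideas. Proper scoring rules correspond to convex functions \cite{Sav71}, and a finite partition of the beliefs can be elicited exactly when it is a power diagram \cite{LS09,FK21}. The logarithmic score splits into scores for conditional probabilities, a fact exploited in prediction markets \cite{Han07,DWPR21}, and Pinsker's inequality makes it strongly proper in total variation \cite{HMW19}. Quantizing a probability on the arcsine scale is standard in universal coding (see, e.g., \cite{Ris96}). What we need beyond these is a whole sequence of elicitable partitions, each obtained from the last by one binary question, whose cells shrink at the optimal rate.

\subsubsection*{Summary of results}

We begin with an example showing that exact incentive compatibility limits how the questions may adapt to the answers, whatever rewards are attached to them. Our main result is that this limitation costs almost nothing. A \emph{lie} is the choice of an option that the agent values strictly less than the other one.

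\begin{theorem}\label{thm:main}
For every $n\ge2$ there is a deterministic algorithm, whose queries are pairs of reward vectors in $[0,1]^n$, with the following properties for every belief $\alpha\in\Delta_n$ and every number of rounds $T\ge1$.
\begin{enumerate}[label=(\roman*)]
\item The sequences of $T$ answers that maximize the agent's payoff are exactly those that contain no lie.
\item Any sequence of $T$ answers whose payoff is within $\tau\ge0$ of the maximum leads to a hypothesis whose total variation distance from $\alpha$ is at most
\[11\cdot2^{-T/(n-1)}+3\sqrt{\tau\log_2n}.\]
\end{enumerate}
In particular, its IC learning complexity in the sense of \cite{EP20} is at most $\lceil(n-1)\log_2(11/\eps)\rceil$, with no probability of failure and no gain from manipulation.
\end{theorem}

This improves \eqref{eq:EP} by a factor of order at least $\sqrt n\log n$ and removes its dependence on $\tau$. It also improves on the $O(n\log\frac n\eps)$ questions of the manipulable binary search that serves as the benchmark in \cite{EP20}. Each round takes $O(n)$ arithmetic operations and evaluations of elementary functions. Both terms of the error bound are necessary.

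\begin{theorem}\label{thm:lower}
Consider a possibly randomized mechanism that asks at most $T$ questions, and let $\eps,\tau>0$ and $0\le\delta<1$.
\begin{enumerate}[label=(\roman*)]
\item Suppose that every belief has some strategy, truthful or not, under which it is learned to within $\eps$ with probability at least $1-\delta$. Then
$T\ge(n-1)\log_2\frac1{4\eps}+\log_2(1-\delta)$.
\item Suppose that payments lie in $[0,1]^n$, and that every belief is learned to within $\eps$ with probability at least $2/3$ under each of its $\tau$-best responses. Then
$\eps\ge\min\{\frac14,\frac18\sqrt{\tau\lfloor\log_2n\rfloor}\}$.
\end{enumerate}
\end{theorem}

So the IC learning complexity of beliefs is $(n-1)\log_2(1/\eps)\pm O(n)$. Moreover, with $T$ questions and rewards in $[0,1]$, the smallest error that can be guaranteed with probability $2/3$ against agents who optimize to within $\tau>0$ is
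\begin{equation}\label{eq:minimax}
\Theta\left(\min\left\{1,\ 2^{-T/(n-1)}+\sqrt{\tau\log n}\right\}\right),
\end{equation}
with absolute constants. One algorithm attains this for all $T$ and $\tau$ at once.

Finally, we leave the expected utility model. When the length of the experiment is fixed in advance, exact incentive compatibility is inexpensive quite generally.

\begin{theorem}[informal]\label{thm:general}
Suppose that utility is quasilinear in money and that the types admit a proper scoring rule. An algorithm that learns honest agents finely enough with $q$ questions can be turned into a deterministic, exactly incentive compatible algorithm that asks $2q+1$ questions and learns every agent who best responds.
\end{theorem}

\section{Example: Adaptive cuts}\label{sec:example}

Suppose that there are three states and two rounds. Alice first has Bob choose between $(1,0,0)$ and $(0,1,1)$, which tells her whether his belief $\alpha$ has $\alpha_1\ge1/2$. If he takes the former, she compares $\alpha_2$ with $\alpha_3$, using a pair $(x,y)$ whose difference is a positive multiple of $(0,1,-1)$. If he takes the latter, she compares $\alpha_2$ with $2\alpha_3$, using a pair $(x',y')$ whose difference is a positive multiple of $(0,1,-2)$. She pays the second choice.

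No choice of $x,y,x',y'$ makes this design incentive compatible. The two possible first answers are worth $W(\alpha)=\max\{\alpha.x,\alpha.y\}$ and $W'(\alpha)=\max\{\alpha.x',\alpha.y'\}$ to Bob. Honesty requires $W\ge W'$ where $\alpha_1>1/2$ and $W\le W'$ where $\alpha_1<1/2$. By continuity, $W=W'$ on the segment of beliefs $(\frac12,s,\frac12-s)$. But on this segment the only kink of $W$ is at $s=1/4$, and the only kink of $W'$ is at $s=1/3$.

Thus the cuts made after different answers have to match where they meet, and Alice is not free to cut each set of remaining beliefs in the most informative direction. One way to make the cuts match is to bisect $\alpha_1,\dots,\alpha_n$ in rotation. Then the $n$ errors add up, so each coordinate is needed to precision about $\eps/n$, and about $n\log_2n$ questions are wasted. We keep the rotation and change the coordinates. We bisect conditional probabilities along a binary tree, where the errors within a level are averaged rather than added.

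\section{Belief Elicitation}\label{sec:beliefs}

\subsection{The model}

We work in the model of \cite{EP20}. The agent has a belief $\alpha$ in the simplex $\Delta_n$ of distributions on $n\ge2$ states, and values a reward vector $x\in\RR^n$ at $\alpha.x=\sum_i\alpha_ix_i$. We write $d=n-1$, and measure errors by $\tv{\alpha-\beta}=\frac12\sum_i|\alpha_i-\beta_i|$.

In each round an algorithm presents an ordered pair of reward vectors, and the agent picks one of the two. The \emph{mechanism} with $T$ rounds runs the algorithm for $T$ rounds, outputs a hypothesis in $\Delta_n$, and pays the vector picked in round $T$. A \emph{strategy} is any rule, possibly randomized, for answering after each history. Unlike \cite{EP20}, we do not ask that the answers be consistent with some belief. Our lower bounds hold under either convention. The \emph{truthful} strategy picks the option of higher value, and the first option in case of a tie. A strategy is a \emph{$\tau$-best response} for $\alpha$ if its expected payoff is within $\tau$ of the supremum over all strategies.

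In \cite{EP20}, the query complexity $q(\eps,\delta)$ is the number of rounds used to learn every truthful agent to within $\eps$ with probability $1-\delta$. The IC complexity $T(\tau,\nu)$ is a number of rounds from which on, for every belief and strategy, the truthful payoff is at least the payoff of that strategy minus $\tau$, with probability $1-\nu$. The \emph{IC learning complexity} is the larger of the two.

\begin{definition}
A deterministic algorithm is \emph{exactly incentive compatible at round $T$} if, for every type of agent, no sequence of $T$ answers gives a higher payoff than the truthful one.
\end{definition}

Part (i) of Theorem~\ref{thm:main} implies this property at every round, so that $T(0,0)=1$.

We write $\KL(\alpha\|\beta)=\sum_i\alpha_i\ln(\alpha_i/\beta_i)$, and $\kl(p,r)$ for the divergence of $(p,1-p)$ from $(r,1-r)$. Pinsker's inequality states that $2\tv{\alpha-\beta}^2\le\KL(\alpha\|\beta)$.

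\subsection{Scoring an interval}

We first treat a single event. Let $g(p)=p\ln p+(1-p)\ln(1-p)$ on $[0,1]$, with $0\ln0=0$. The logarithmic score rewards a reported probability according to a tangent of $g$. We reward a reported interval according to a chord. For $I=[a,b]$ with $0\le a<b\le1$, let $\ell_I$ be the affine function that agrees with $g$ at $a$ and at $b$. A bet that pays $\ell_I(1)$ if the event occurs and $\ell_I(0)$ otherwise is worth $\ell_I(p)$ to an agent who gives the event probability $p$. Let $w(I)=\arcsin\sqrt b-\arcsin\sqrt a$.

\begin{lemma}\label{lem:chord}
Let $I=[a,b]$ be as above.
\begin{enumerate}[label=(\alph*)]
\item The function $\ell_I-g$ is positive on $(a,b)$, zero at $a$ and $b$, and negative on $[0,1]\setminus I$.
\item There are $r_I\in(a,b)$ and $\kappa_I\le w(I)^2$ such that $\ell_I(p)-g(p)=\kappa_I-\kl(p,r_I)$ for all $p\in[0,1]$.
\item $\ln b-1\le\ell_I(1)\le0$ and $\ln(1-a)-1\le\ell_I(0)\le0$.
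\end{enumerate}
\end{lemma}

\begin{proof}
Part (a) follows from the strict convexity of $g$.

For (b), let $r=r_I\in(a,b)$ be the point at which $g'(r)=\ln\frac r{1-r}$ equals the slope of $\ell_I$. The tangent of $g$ at $r$ is $p\ln r+(1-p)\ln(1-r)=g(p)-\kl(p,r)$, and $\ell_I$ exceeds it by a constant $\kappa_I$. This gives the identity. Setting $p=a$ and $p=b$ shows that $\kappa_I=\kl(a,r)=\kl(b,r)$. From $\ln y\le y-1$ we get $\kl(p,r)\le(p-r)^2/(r(1-r))$, and so
\begin{align*}
\kappa_I=\sqrt{\kl(a,r)\kl(b,r)}&\le\frac{(r-a)(b-r)}{r(1-r)}=1-\frac{ab}r-\frac{(1-a)(1-b)}{1-r}\\
&\le1-\left(\sqrt{ab}+\sqrt{(1-a)(1-b)}\right)^2=\sin^2w(I)\le w(I)^2,
\end{align*}
where the second line uses the Cauchy--Schwarz inequality.

The upper bounds in (c) follow from (a), since $g(0)=g(1)=0$. The chords $\ell_I$ and $\ell_{[0,b]}$ agree at $b$, and by convexity the slope of the former is at least that of the latter. Hence
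\[\ell_I(1)\ge\ell_{[0,b]}(1)=\frac{g(b)}b=\ln b+\frac{(1-b)\ln(1-b)}b\ge\ln b-1,\]
using $y\ln y\ge y-1$. The bound on $\ell_I(0)$ follows from the symmetry $p\mapsto1-p$.
\end{proof}

For $k\ge0$, let $\mathcal G_k$ consist of the $2^k$ intervals
\[\left[\sin^2\frac{j\pi}{2^{k+1}},\ \sin^2\frac{(j+1)\pi}{2^{k+1}}\right],\qquad j=0,\dots,2^k-1.\]
They cover $[0,1]$, have disjoint interiors, and satisfy $w(I)=\pi2^{-k-1}$. Each is the union of two members of $\mathcal G_{k+1}$, which we call its \emph{halves}.

\subsection{A mechanism based on conditional probabilities}

\paragraph{The tree.} Start from the list of sets $\{1\},\dots,\{n\}$. At stage $h=1,2,\dots$, merge the first set with the second, the third with the fourth, and so on, keeping the last set as it is if it has no partner. After stage $h$ the list has $\lceil n/2^h\rceil$ sets, so the process ends after $D=\lceil\log_2n\rceil$ stages. A set $v$ formed by a merger at stage $h$ is a \emph{node} of \emph{level} $h(v)=h$, and we call its two parts $v'$ and $v''$.

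There are $d$ nodes, and nodes of the same level are disjoint. The number of nodes of level greater than $h$ is $\lceil n/2^h\rceil-1=\lfloor d/2^h\rfloor$. Therefore
\begin{equation}\label{eq:levels}
\sum_v(h(v)-1)=\sum_{h\ge1}\lfloor d/2^h\rfloor<d.
\end{equation}

To keep the rewards bounded, we mix each belief with the uniform distribution. Let
\[\ta_i=\frac{\alpha_i}2+\frac1{2n},\qquad p_v(\alpha)=\frac{\ta(v')}{\ta(v)},\]
where $\ta(v)=\sum_{i\in v}\ta_i>0$. Multiplying conditional probabilities down the tree gives
\begin{equation}\label{eq:product}
\ta_i=\prod_{v:\,i\in v'}p_v(\alpha)\prod_{v:\,i\in v''}(1-p_v(\alpha)).
\end{equation}

\paragraph{The schedule.} Fix a sequence of nodes $v_1,v_2,\dots$ that first lists each node $v$ exactly $h(v)-1$ times, and then cycles through all $d$ nodes forever. Let $k_v(t)$ be the number of occurrences of $v$ among $v_1,\dots,v_t$. If $t\ge d$, then by \eqref{eq:levels} these terms contain the initial list and at least $\lfloor(t-d)/d\rfloor\ge t/d-2$ full cycles. So
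\begin{equation}\label{eq:schedule}
k_v(t)\ge h(v)+t/d-3\qquad\text{for }t\ge d.
\end{equation}

A \emph{$t$-box} is a family $B=(I_v)_v$ of intervals with $I_v\in\mathcal G_{k_v(t)}$. We write $\alpha\in B$ if $p_v(\alpha)\in I_v$ for every $v$, and call $B$ \emph{feasible} if it contains some belief. For each $t$, every belief lies in some $t$-box.

\paragraph{Rewards and hypotheses.} The reward vector $x^B$ of a box $B$ is defined by
\[S^B_i=\sum_{v:\,i\in v'}\ell_{I_v}(1)+\sum_{v:\,i\in v''}\ell_{I_v}(0),\qquad x^B_i=1+\frac1{2R}\Big(S^B_i+\frac1n\sum_jS^B_j\Big),\]
where $R=\ln(2n)+D\le4\log_2n$. The hypothesis $\alpha^B$ is defined by
\[\beta^B_i=\prod_{v:\,i\in v'}r_{I_v}\prod_{v:\,i\in v''}(1-r_{I_v}),\qquad z_i=2\beta^B_i-\frac1n,\qquad\alpha^B_i=\frac{(z_i)_+}{\sum_j(z_j)_+},\]
where $y_+=\max\{y,0\}$. Here $\beta^B$ is the distribution with conditional probabilities $r_{I_v}$, the vector $z$ undoes the mixing, and the last step returns to the simplex. Since $\sum_jz_j=1$, the denominator is at least $1$.

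The algorithm, which we call $\mathcal A$, is the following.
\begin{enumerate}
\item Let $B_0$ be the box with $I_v=[0,1]$ for every $v$.
\item For $t=1$ to $T$:
\begin{enumerate}
\item Form the two $t$-boxes $B^-$ and $B^+$ by replacing the interval of $B_{t-1}$ at the node $v_t$ with one of its halves.
\item If both are feasible, query $(x^{B^-},x^{B^+})$, and let $B_t$ be the box whose vector is picked.
\item Otherwise let $B_t$ be the feasible one, and query $(x^{B_t},x^{B_t})$.
\end{enumerate}
\item Output $\alpha^{B_T}$, and pay the last choice, which is $x^{B_T}$.
\end{enumerate}
Every belief in $B_{t-1}$ lies in $B^-$ or in $B^+$. So whatever the agent answers, each $B_t$ is well defined and feasible. Rounds of type (c) reveal nothing, but they count towards $T$. They keep all histories on the same schedule, which is how we avoid the problem of Section~\ref{sec:example}.

Feasibility is easy to test. For a node or singleton $v$, consider the measures on $v$ that give each state mass at least $1/(2n)$ and whose conditional probabilities, at all nodes contained in $v$, lie in the intervals of $B$. By induction their total masses form a ray $[m_v,\infty)$, where $m_{\{i\}}=1/(2n)$ and, for $I_v=[a,b]$,
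\[m_v=\max\left\{m_{v'}+m_{v''},\ \frac{m_{v'}}b,\ \frac{m_{v''}}{1-a}\right\}.\]
Indeed, mass $m$ is attainable exactly when some $p\in[a,b]$ has $pm\ge m_{v'}$ and $(1-p)m\ge m_{v''}$. The box is feasible if and only if $m_v\le1$ at the root. The vectors $x^B$ and $\alpha^B$ are likewise computed by a pass over the tree, so a round takes $O(n)$ operations.

We now analyze $\mathcal A$. Since each $\ell_I$ is affine,
\begin{equation}\label{eq:payoff}
\alpha.x^B=1+\frac{\ta.S^B}R=1+\frac1R\sum_v\ta(v)\,\ell_{I_v}(p_v(\alpha))=c(\alpha)+\frac{\Phi(\alpha,B)}R,
\end{equation}
where $c(\alpha)=1+\frac1R\sum_v\ta(v)g(p_v(\alpha))$ does not depend on $B$, and
\[\Phi(\alpha,B)=\sum_v\ta(v)\big[\ell_{I_v}(p_v(\alpha))-g(p_v(\alpha))\big].\]

\begin{lemma}\label{lem:bounded}
If $B$ is feasible, then $x^B\in[0,1]^n$.
\end{lemma}

\begin{proof}
Take $\alpha\in B$. By Lemma~\ref{lem:chord}(c), $\ln p_v(\alpha)-1\le\ell_{I_v}(1)\le0$ and $\ln(1-p_v(\alpha))-1\le\ell_{I_v}(0)\le0$. A state belongs to at most $D$ nodes, so \eqref{eq:product} gives $0\ge S^B_i\ge\ln\ta_i-D\ge-R$. The claim follows from the definition of $x^B$.
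\end{proof}

\begin{lemma}\label{lem:best}
Fix $t$ and $\alpha$. The $t$-boxes $B$ that maximize $\alpha.x^B$ are exactly those that contain $\alpha$, and they satisfy $\Phi(\alpha,B)\ge0$.
\end{lemma}

\begin{proof}
By \eqref{eq:payoff} we may maximize $\Phi(\alpha,B)$. The weights $\ta(v)$ are positive and do not depend on $B$, so this can be done separately at each node. Let $p=p_v(\alpha)$. By Lemma~\ref{lem:chord}(a), $\ell_I(p)-g(p)<0$ for every $I\in\mathcal G_{k_v(t)}$ that does not contain $p$. If $p$ is interior to an interval $I$, then no other interval contains it, and $\ell_I(p)-g(p)>0$. Otherwise $\ell_I(p)-g(p)=0$ for every interval that contains $p$. In both cases the maximizers are the intervals containing $p$, and the maximum is nonnegative.
\end{proof}

The next lemma bounds the analyst's error by the agent's loss. It does not assume that $B$ contains $\alpha$.

\begin{lemma}\label{lem:error}
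For every $T\ge d$, every $T$-box $B$ and every belief $\alpha$,
\[\tv{\alpha-\alpha^B}^2\le\frac{32\pi^2}3\,4^{-T/d}-2\Phi(\alpha,B).\]
\end{lemma}

\begin{proof}
Taking logarithms in \eqref{eq:product} and in the definition of $\beta^B$ gives the chain rule $\KL(\ta\|\beta^B)=\sum_v\ta(v)\kl(p_v(\alpha),r_{I_v})$. So by Lemma~\ref{lem:chord}(b),
\[\KL(\ta\|\beta^B)=\sum_v\ta(v)\kappa_{I_v}-\Phi(\alpha,B).\]
By \eqref{eq:schedule}, $w(I_v)\le4\pi\,2^{-h(v)}2^{-T/d}$. The nodes of any one level are disjoint, so their weights $\ta(v)$ sum to at most $1$. Hence
\[\sum_v\ta(v)\kappa_{I_v}\le\sum_{h\ge1}16\pi^2\,4^{-h}4^{-T/d}=\frac{16\pi^2}3\,4^{-T/d}.\]
Finally, $\alpha^B_i\le(z_i)_+$ and $\alpha_i\ge0$ imply $(\alpha^B_i-\alpha_i)_+\le(z_i-\alpha_i)_+$. As $z-\alpha=2(\beta^B-\ta)$, Pinsker's inequality yields
\[\tv{\alpha-\alpha^B}=\sum_i(\alpha^B_i-\alpha_i)_+\le2\tv{\ta-\beta^B}\le\sqrt{2\KL(\ta\|\beta^B)}.\]
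The three displays together prove the lemma.
\end{proof}

\begin{thmn}[\ref{thm:main}]
The queries of $\mathcal A$ use vectors in $[0,1]^n$. For every $\alpha$ and $T\ge1$, (i) a sequence of $T$ answers is optimal if and only if it contains no lie, and (ii) if its payoff is within $\tau$ of the optimum, then $\tv{\alpha-\alpha^{B_T}}\le11\cdot2^{-T/d}+3\sqrt{\tau\log_2n}$.
\end{thmn}

\begin{proof}
Only vectors of feasible boxes are offered, so the first claim is Lemma~\ref{lem:bounded}.

We show by induction that $\alpha\in B_t$ if and only if the first $t$ answers contain no lie. This is clear for $t=0$. If $\alpha\notin B_{t-1}$, then a lie has already been told, and $\alpha\notin B_t$ because the intervals only shrink. Suppose that $\alpha\in B_{t-1}$, so that at least one of $B^-,B^+$ contains $\alpha$. In a round of type (b), Lemma~\ref{lem:best} shows that an option is weakly preferred exactly when its box contains $\alpha$. So the answer is a lie exactly when $\alpha\notin B_t$. In a round of type (c) no lie is possible, and $\alpha$ lies in the only feasible box, which is $B_t$. This completes the induction.

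Every sequence of $T$ answers is paid $x^{B_T}$ for a $T$-box $B_T$. By Lemma~\ref{lem:best}, the sequences without a lie attain the maximum of $\alpha.x^B$ over all $T$-boxes, and all other sequences obtain strictly less. This proves (i).

The bound in (ii) exceeds $1$ when $T<d$, so let $T\ge d$. By \eqref{eq:payoff} and Lemma~\ref{lem:best}, the optimal payoff is at least $c(\alpha)$. A sequence within $\tau$ of it therefore has $\Phi(\alpha,B_T)\ge-R\tau$, and Lemma~\ref{lem:error} gives
\[\tv{\alpha-\alpha^{B_T}}^2\le\frac{32\pi^2}3\,4^{-T/d}+2R\tau\le121\cdot4^{-T/d}+9\tau\log_2n.\]
Taking square roots proves (ii).

A truthful agent has $\tau=0$ by (i), and so is learned to within $\eps$ as soon as $T\ge d\log_2(11/\eps)$. Together with $T(0,0)=1$, this is the stated IC learning complexity.
\end{proof}

Because (i) holds at every round, the analyst is not tied to paying the last question. She may pay a round drawn uniformly from $\{1,\dots,T\}$, as is conventional in experiments \cite{ACH18}, or the average of all the choices. Honest answers maximize each of the $T$ payoffs simultaneously, and any lie strictly lowers the last one. What matters is that the selection of the paid round does not depend on the answers.

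Risk neutrality can also be dropped. Since rewards lie in $[0,1]$, they can be paid as probabilities of winning a fixed prize, a standard device \cite{Smi61,HO13}. Theorem~\ref{thm:main} then applies to any expected utility maximizer who values the prize, with $\tau$ measured in units of its utility.

\subsection{The mechanism is optimal}

Part (i) of the next theorem is the usual covering bound for learning from binary answers \cite{KMT93}. Part (ii) adapts the martingale argument by which one bounds the range of a uniformly convex function from below, which goes back to \cite{Pis75}.

\begin{thmn}[\ref{thm:lower}]
(i) If every belief has a strategy under which a mechanism with at most $T$ questions learns it to within $\eps$ with probability at least $1-\delta$, then $2^T(4\eps)^d\ge1-\delta$. (ii) If payments lie in $[0,1]^n$, and every belief is learned to within $\eps$ with probability at least $2/3$ under each of its $\tau$-best responses, then $\eps\ge\min\{\frac14,\frac18\sqrt{\tau\lfloor\log_2n\rfloor}\}$.
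\end{thmn}

\begin{proof}
(i) If $\tv{\alpha-\beta}\le\eps$, then the positive and negative parts of $\alpha-\beta$ have the same mass, which is at most $\eps$. Hence $\alpha\in\beta+\eps(\Delta_n-\Delta_n)$. The Rogers--Shephard inequality \cite{RS57} states that $\vol(K-K)\le\binom{2d}d\vol(K)$ for every $d$-dimensional convex body $K$. So a ball of radius $\eps$ covers at most a fraction $(4\eps)^d$ of the simplex.

For each outcome $\omega$ of the mechanism's randomness, at most $2^T$ hypotheses can be output. Let $U_\omega$ be the union of the balls of radius $\eps$ around them. By assumption, $\Pr_\omega[\alpha\in U_\omega]\ge1-\delta$ for every $\alpha$. Averaging over a uniformly random $\alpha$ gives $1-\delta\le2^T(4\eps)^d$.

(ii) Assume that $\eps<1/4$. Let $\bar x(\sigma)\in[0,1]^n$ be the expected reward vector under the strategy $\sigma$, and let $V(\alpha)=\sup_\sigma\alpha.\bar x(\sigma)\in[0,1]$. We claim that if $\alpha$ is the midpoint of two beliefs $\alpha^+,\alpha^-$ that are at distance more than $2\eps$ from it, then
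\begin{equation}\label{eq:curved}
V(\alpha^+)+V(\alpha^-)-2V(\alpha)\ge2\tau.
\end{equation}
Let $\sigma$ be a $\zeta$-best response for $\alpha$, where $0<\zeta\le\tau$. Under $\sigma$ the output is within $\eps$ of $\alpha$ with probability at least $2/3$, and hence within $\eps$ of $\alpha^\pm$ with probability at most $1/3$. So $\sigma$ is not a $\tau$-best response for $\alpha^\pm$, which means that $V(\alpha^\pm)>\alpha^\pm.\bar x(\sigma)+\tau$. Adding the two inequalities gives $V(\alpha^+)+V(\alpha^-)>2V(\alpha)-2\zeta+2\tau$, and \eqref{eq:curved} follows as $\zeta\to0$.

Let $k=\lfloor\log_2n\rfloor$, and identify $2^k$ of the states with $\{0,1\}^k$. For $p\in[0,1]^k$, let $F(p)$ be the value of $V$ at the belief under which the $k$ bits are independent with means $p_1,\dots,p_k$. This belief is affine in each $p_j$, and changing $p_j$ by $s$ moves it by exactly $|s|$ in total variation. Let $M\ge1$ be the largest integer strictly below $1/(4\eps)$. Then $1/(2M)>2\eps$ and $2M\ge M+1\ge1/(4\eps)$.

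Fix all coordinates but one, and let $f(i)$ be the value of $F$ when the remaining coordinate equals $\frac12+\frac i{2M}$, for $i=-M,\dots,M$. By \eqref{eq:curved}, the sequence $f(i)-\tau i^2$ is convex, so $\max\{f(-M),f(M)\}\ge f(0)+\tau M^2$. Starting from $(\frac12,\dots,\frac12)$, we can thus move the $k$ coordinates to $0$ or $1$ one after another, raising $F$ by at least $\tau M^2$ each time. Since $F$ takes values in $[0,1]$, we get $k\tau M^2\le1$. Therefore $\eps\ge1/(8M)\ge\sqrt{k\tau}/8$.
\end{proof}

This establishes \eqref{eq:minimax}. For the lower bound, combine part (ii) with part (i) for $\delta=1/3$, which gives $\eps\ge\frac16\,2^{-T/d}$. For the upper bound, a randomized $\tau$-best response to $\mathcal A$ produces answers within $3\tau$ of the optimum with probability at least $2/3$, by Markov's inequality, and Theorem~\ref{thm:main}(ii) applies to those answers.

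\section{General Preferences}\label{sec:general}

Now let $\Theta$ be any set of types, with a metric $\dist$, and let $u(\theta,o)$ be the utility of type $\theta$ for an outcome $o\in\mathcal O$. Queries are pairs of outcomes, and the other definitions are unchanged. We assume that there are \emph{transfers}: for every outcome $o$ and amount $b\ge0$ there is an outcome $o+b$ with $u(\theta,o+b)=u(\theta,o)+b$ for all $\theta$.

\begin{definition}
A map $s:\Theta\to\mathcal O$ is \emph{$(\eps,\gamma)$-proper}, where $\gamma>0$, if $u(\theta,s(\theta))-u(\theta,s(\theta'))$ is always nonnegative, and is at least $\gamma$ when $\dist(\theta,\theta')>\eps$. A deterministic algorithm has \emph{resolution $\eta$} for $s$ if any two types $\theta,\theta'$ that give it the same truthful answers satisfy $|u(\theta,o)-u(\theta',o)|\le\eta$ for all $o\in s(\Theta)$.
\end{definition}

The exhaustive search of \cite{EP20} is exactly incentive compatible because it gives the agent his favorite item from a fixed menu. We keep this principle, but use an ordinary learning algorithm to reduce the menu to a shortlist before searching it. The difficulty is that very many items may be nearly tied for the top, and all of those have to be shortlisted. We break the near ties with small bonuses, using a property of exponential shifts due to Miller, Peng, Vladu and Xu \cite[Lemma 2.2]{MPVX15}. We include its proof for completeness.

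\begin{lemma}\label{lem:shifts}
Let $a_1,\dots,a_N$ be real numbers, and let $Z_1,\dots,Z_N$ be independent with $\Pr[Z_j>y]=2^{-y}$ for $y\ge0$. For $k\ge1$, the probability that more than $k$ of the numbers $Y_j=a_j+Z_j$ are within $1$ of their maximum is at most $2^{-k}$.
\end{lemma}

\begin{proof}
We may assume that $N>k$. Condition on the set $J$ of indices of the $k$ largest values and on all the other values, and let $y$ be the largest of the latter. The variables $Y_j$, $j\in J$, are then independent, each conditioned to exceed $y$. The event in question requires all of them to be at most $y+1$, whereas $\Pr[Y_j>y+1\mid Y_j>y]\ge1/2$.
\end{proof}

\begin{thmn}[\ref{thm:general}]
Let $s$ be $(\eps,\gamma)$-proper, and let $\mathcal L$ be a deterministic algorithm that makes $q$ queries and has resolution $\eta=\gamma/(4(q+3))$ for $s$. Then there is a deterministic algorithm with $2q+1$ queries that is exactly incentive compatible at its last round, and in which every sequence of answers that loses less than $\gamma/2$ against the optimum leads to a hypothesis within $\eps$ of the agent's type.
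\end{thmn}

\begin{proof}
Truthful agents produce $N\le2^q$ distinct sequences of answers to $\mathcal L$. Choose types $\theta_1,\dots,\theta_N$ that produce them. With $Z_j$ as in Lemma~\ref{lem:shifts}, define a menu and shortlists by
\[o_j=s(\theta_j)+2\eta Z_j,\qquad C_i=\Big\{j:\ u(\theta_i,o_j)\ge\max_lu(\theta_i,o_l)-2\eta\Big\}.\]
The lemma, applied with $a_j=u(\theta_i,s(\theta_j))/(2\eta)$, gives $\Pr[|C_i|>q+2]\le2^{-q-2}$. Also $\Pr[Z_i>q+2]=2^{-q-2}$. By a union bound, with probability at least $1/2$ we have $|C_i|\le q+2$ and $Z_i\le q+2$ for all $i$. Fix such values of $Z_1,\dots,Z_N$ once and for all.

The algorithm first runs $\mathcal L$. Let $i$ be the index of the resulting sequence of answers, or $1$ if no truthful agent produces it. The algorithm lists the items $o_j$ with $j\in C_i$, repeating some to obtain $q+2$ entries. In $q+1$ further rounds it goes down the list, comparing each new entry with the item chosen so far. If the last choice is $o_j$, it outputs $\theta_j$.

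Every sequence of answers is paid an item of the menu. Let a truthful agent of type $\theta$ reach the index $i$, and let $o_j$ be an item that he likes best in the whole menu. By the resolution of $\mathcal L$, for every $l$,
\[u(\theta_i,o_j)\ge u(\theta,o_j)-\eta\ge u(\theta,o_l)-\eta\ge u(\theta_i,o_l)-2\eta.\]
So $j\in C_i$, and the truthful agent ends with an item as good as any in the menu. This is exact incentive compatibility.

In particular, by resolution and properness, the truthful payoff is at least
\[u(\theta,o_i)\ge u(\theta_i,s(\theta_i))-\eta\ge u(\theta_i,s(\theta))-\eta\ge u(\theta,s(\theta))-2\eta.\]
Answers that lead to a hypothesis $\theta_j$ with $\dist(\theta,\theta_j)>\eps$ have payoff $u(\theta,o_j)\le u(\theta,s(\theta))-\gamma+2\eta(q+2)$. They therefore lose at least $\gamma-2\eta(q+3)=\gamma/2$.
\end{proof}

If the pair $(o_j,o_j)$ is offered in all later rounds, the algorithm remains exactly incentive compatible. So its IC learning complexity is at most $2q+1$, with $\delta=\tau=\nu=0$. As an application, we extend exact incentive compatibility to families of beliefs that can be learned with far fewer than $n$ questions.

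\begin{corollary}
Let $\Theta\subseteq\Delta_n$. Suppose that a deterministic algorithm with $q$ queries learns every truthful $\alpha\in\Theta$ to total variation distance $\zeta\le\eps^2/(16(q+3)\ln(2n))$. Then some deterministic algorithm with $2q+1$ queries is exactly incentive compatible on $\Theta$ at its last round, and learns every best responding agent to within $\eps$.
\end{corollary}

\begin{proof}
A transfer adds a constant to every coordinate of a reward vector. With $\tilde\beta_i=\beta_i/2+1/(2n)$, let
\[s(\beta)_i=1+\frac1{2\ln(2n)}\Big(\ln\tilde\beta_i+\frac1n\sum_j\ln\tilde\beta_j\Big)\in[0,1].\]
By Pinsker's inequality,
\[\alpha.s(\alpha)-\alpha.s(\beta)=\frac{\KL(\ta\|\tilde\beta)}{\ln(2n)}\ge\frac{\tv{\alpha-\beta}^2}{2\ln(2n)}.\]
So $s$ is $(\eps,\gamma)$-proper with $\gamma=\eps^2/(2\ln(2n))$. Two beliefs with the same truthful answers are within $2\zeta$ of each other, so their values for any vector in $[0,1]^n$ differ by at most $2\zeta\le\gamma/(4(q+3))$. Now apply Theorem~\ref{thm:general}.
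\end{proof}

For example, let $\Theta$ consist of the beliefs supported on at most $k$ states. The truthful answer to $(\vec0,\mathbf1_A)$ tells whether $\alpha(A)=0$. Binary search therefore finds the support, and then the probabilities, with $q=O(k\log(n/\zeta))$ queries. Taking $\zeta=c(\eps/n)^4$ for a small absolute constant $c$ satisfies the condition of the corollary, and gives IC learning complexity $O(k\log(n/\eps))$.

\section{Concluding remarks}

We have determined the IC learning complexity of beliefs up to an additive $O(n)$. Compared with learning an honest subject, strict incentives at every round cost at most a constant number of extra questions per state. The same design gives incentives that are, up to a constant factor, as strong as bounded rewards allow.

For general preferences our result is weaker in two respects. The algorithm of Theorem~\ref{thm:general} is incentive compatible only from its last round on, and its menu may be exponentially large, so we do not obtain it in polynomial time. It remains open which environments admit fast algorithms that are exactly incentive compatible at every round.

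\end{document}
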